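# Submatrix localization via principal components

Claude

*Autonomous unpublished manuscript*

A $K\times K$ principal submatrix of mean $\mu$ is hidden in an $n\times n$ symmetric Gaussian matrix, and the data are then reduced to the $r$ leading eigenvectors. This paper determines how large $r$ must be for the submatrix to remain recoverable when $\Omega(\sqrt n)\le K\le o(n)$. One eigenvector is known to suffice if $\lambda=\mu^2K^2/n$ exceeds $1$. For $\lambda<1$ we prove an all-or-nothing transition at $r=2K\log(n/K)/(\beta-1-\log\beta)$, where $\beta=(1-\sqrt\lambda)^{-2}$, and we find the sharp threshold for exact recovery. At $\lambda=1$, for $K\ge n^{2/3+\Omega(1)}$, the transition moves to $r=\frac{2\pi^2}{3}K^3\log^3(n/K)/n^2$.

Efficient recovery also survives the reduction. For each $\lambda\in(1/e,1)$, message passing succeeds from an explicit fraction of the eigenvectors. This fraction is about 2% at $\lambda=1/2$ and is asymptotic to $(1-\sqrt\lambda)^4/(e-1)$ as $\lambda\to1$. An efficient algorithm using the fraction $(1-\sqrt\lambda)^4/10$ would solve Gaussian biclustering below its message passing threshold.

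## 1 Introduction

In the *submatrix localization* problem one observes

$$W=\mu\,\xi\xi^\top+Z,\tag{1}$$

where $\xi$ is the indicator vector of a uniformly random set $C^*\subset[n]$ of size $K$, and the goal is to estimate $C^*$. We take $Z$ from the Gaussian orthogonal ensemble, with variance $1$ off the diagonal and $2$ on it. (The model of Hajek, Wu and Xu [1] has variance $1$ on the diagonal. It becomes (1) after independent noise is added there, and all our results refer to (1).) Throughout,

$$\Omega(\sqrt n)\le K\le o(n),\qquad \lambda=\mu^2K^2/n\ \text{ is fixed}.$$

We consider three outcomes.

- An estimator $\hat C$ achieves *exact recovery* if $\mathbb P\{\hat C\ne C^*\}\to0$.
- It achieves *weak recovery* if $|\hat C\triangle C^*|/K\to0$ in probability.
- *Nothing is recoverable* if every estimator with $|\hat C|=O(K)$ has $\mathbb E|\hat C\cap C^*|=o(K)$.

Given all of $W$, exhaustive search achieves weak recovery for every $\lambda>0$ [2], and message passing achieves it for $\lambda>1/e$ [1, 3]. The leading eigenvector correlates with $\xi$ only for $\lambda>1$ [4]. The authors of [1, Section 1.3] conjecture that $\lambda=1$ is the limit of spectral methods, and point out that such methods are hard to define.

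We ask a quantitative question instead. Large matrices are routinely replaced by their principal components before any clustering is attempted. *How many components must be kept if arbitrary processing is allowed afterwards?*

Set $\theta=\sqrt\lambda$ and $v=\xi/\sqrt K$, and write

$$A=W/\sqrt n=\theta vv^\top+Z/\sqrt n=\sum_{k=1}^n\ell_ku_ku_k^\top,\qquad \ell_1>\dots>\ell_n,$$

with independent uniform signs on the unit eigenvectors $u_k$. The estimator sees only

$$\mathcal D_r=(\ell_1,\dots,\ell_n;\ u_1,\dots,u_r).$$

For $\lambda<1$ the answers are expressed through one function. Let $E(s)\in[-2,2]$ be the point with semicircle mass $s$ to its right, and put

$$b(s)=\frac1{1+\lambda-\theta E(s)},\qquad \beta=b(0)=\frac1{(1-\theta)^2}.$$

Roughly, $\sqrt n\langle u_k,v\rangle$ is normal with variance $b(k/n)$. The Chebyshev expansion $b=\sum_{j\geq 0}\theta^jU_j(E/2)$ gives $\int_0^1b=1$ and $\int_0^1b^2=1/(1-\lambda)$.

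Let $b_\alpha$ equal $b$ on $[0,\alpha]$, and equal the average of $b$ over $(\alpha,1]$ on that interval. Define

$$\mathsf X(\alpha)=\int_0^1b_\alpha^2-1,\qquad \mathsf J(\alpha)=\int_0^1\frac1{b_\alpha}-1 .$$

Both are continuous and increasing in $\alpha$. Also $\mathsf J(\alpha)\sim\alpha(\beta-1)^2/\beta$ as $\alpha\to0$, so $\mathsf J(\alpha)\asymp\alpha$ on $(0,1]$. We will see that $\mathsf X$ governs message passing and $\mathsf J$ governs exact recovery.

**Notation.** Let $H=K\log(n/K)$, so that $K=o(H)$ and $H=o(n)$. Let $P_r=\sum_{k\le r}u_ku_k^\top$ and $Q=I-vv^\top$. The principal submatrix of $M$ indexed by $S$ is $M_S$, and $\|M\|$ is the spectral norm. Constants $c,C$ may depend on $\lambda$ and other fixed parameters. "With high probability" means with probability tending to one.

### 1.1 Algorithms and main results

Fix $\lambda<1$ and $\alpha\in(0,1)$, and let $r=\lfloor\alpha n\rfloor$. Split $(0,\alpha]$ into equal intervals $I_1,\dots,I_{m-1}$ and let $I_m=(\alpha,1]$. Let $\alpha_l$ be the length of $I_l$, let $\beta_l$ be the average of $b$ over $I_l$, and let $\Pi_l=\sum_{k/n\in I_l}u_ku_k^\top$. Define

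$$\chi^2=\sum_l\alpha_l(\beta_l-1)^2,\qquad \Psi=\frac1\chi\sum_l(\beta_l-1)\Pi_l,\qquad \Phi=c_0I-\sum_{k=1}^n\frac{u_ku_k^\top}{b_\alpha(k/n)},\tag{2}$$

where $c_0$ makes the trace of $\Phi$ zero. Both matrices can be computed from $u_1,\dots,u_r$, because the other eigenvectors enter only through $I-P_r$.

The messages are $h^{t+1}=\Psi f_t(h^t)$, with $h^0=0$ and $f_t$ applied entrywise. The function $f_t$ is the optimal Hermite polynomial of [1] *with its linear term deleted*:

$$f_t(z)=\big(G_d(\mu_t^2)-\mu_t^2\big)^{-1/2}\sum_{0\le k\le d,\ k\ne1}\frac{\mu_t^k}{k!}\mathrm{He}_k(z),\qquad G_d(a)=\sum_{k=0}^d\frac{a^k}{k!}.$$

Here $\mu_0=0$, so that $f_0\equiv1$, and the *state evolution equation* is

$$\mu_{t+1}^2=\chi^2\big(G_d(\mu_t^2)-\mu_t^2\big).\tag{3}$$

For large $m$ and $d$, this recursion is close to $a\mapsto\mathsf X(\alpha)(e^a-a)$, which has no fixed point exactly when $\mathsf X(\alpha)>1/(e-1)$.

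**Algorithm 1** (Message passing on principal components).

1. Input: $u_1,\dots,u_r$, $K$, $\lambda$, and integers $m,d\ge2$ and $t^*$.
2. Compute $h^{t^*}$ and set $\tilde C=\{i:h_i^{t^*}\ge\mu_{t^*}/2\}$.
3. (Power method) Run $\lceil\log n\rceil$ power iterations on $\Phi_{\tilde C}$ from a random unit vector. Let $\hat C$ index the $K$ entries of the result that are largest in absolute value.
4. (Voting) For a set $S$, let $T(S)$ index the $K$ largest entries of $\Phi\mathbf 1_S$. Apply $T$ to $\hat C$ a total of $\lceil\log_2n\rceil+1$ times and return the result.

**Theorem 1.** *Fix $\lambda<1$ and $\alpha\in(0,1)$ with*

$$\mathsf X(\alpha)>\frac1{e-1}.\tag{4}$$

*For suitable constants $m,d,t^*$, Algorithm 1 achieves weak recovery from $\lfloor\alpha n\rfloor$ eigenvectors in time $O(n^2\log n)$. It achieves exact recovery if, in addition,*

$$\liminf_{n\to\infty}\frac{n\,\mathsf J(r/n)}{K\big(\sqrt{2\log K}+\sqrt{2\log n}\big)^2}>1.\tag{5}$$

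**Remark 1.** Since $\mathsf X(1)=\lambda/(1-\lambda)$ and $\mathsf J(1)=\lambda$, at $\alpha=1$ conditions (4) and (5) become the two conditions of [1, Theorem 2]. In particular, (4) becomes $\lambda>1/e$.

For $1/e<\lambda<1$, let $\alpha^*(\lambda)\in(0,1)$ solve $\mathsf X(\alpha)=1/(e-1)$. If $\alpha=c(1-\theta)^4$ and $\theta\to1$, then $2-E(\alpha)=O(\alpha^{2/3})=o((1-\theta)^2)$. Hence $b\sim\beta$ on $[0,\alpha]$ and $\mathsf X(\alpha)\to c$. It follows that

$$\alpha^*(\lambda)\sim\frac{(1-\sqrt\lambda)^4}{e-1}\qquad(\lambda\to1).\tag{6}$$

Thus every fixed positive fraction of leading eigenvectors permits efficient recovery for some $\lambda<1$.

### 1.2 Comparison with information theoretic limits

Without a limit on computation, $o(n)$ eigenvectors suffice.

**Theorem 2** (Weak recovery). *Fix $\lambda\in(0,1)$ and $\epsilon\in(0,1)$, and let*

$$r^*=\frac{2K\log(n/K)}{\beta-1-\log\beta}.$$

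*If $r\ge(1+\epsilon)r^*$, weak recovery from $\mathcal D_r$ is possible. If $r\le(1-\epsilon)r^*$, nothing is recoverable.*

**Theorem 3** (Exact recovery). *Fix $\lambda\in(0,1)$, and let $r\le n$ be any sequence. Exact recovery from $\mathcal D_r$ is possible if (5) holds. If the limit superior of the ratio in (5) is less than $1$, every estimator has $\mathbb P\{\hat C=C^*\}\to0$.*

So under (4), Algorithm 1 attains the information limit for exact recovery. The table gives rounded numerical values of the two weak recovery thresholds.

| $\lambda$ | 0.4 | 0.5 | 0.6 | 0.8 |
|---|---|---|---|---|
| $r^*/(K\log(n/K))$ | 0.45 | 0.24 | 0.13 | 0.024 |
| $\alpha^*(\lambda)$ | 0.13 | 0.020 | 0.0046 | 0.00013 |

All-or-nothing transitions are known for fully observed sparse spiked models [5, 6]. In the present model the transition occurs at a vanishing value of $\lambda$ when all of $W$ is observed. In Theorem 2, $\lambda$ is fixed and the transition is caused by discarding eigenvectors.

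### 1.3 Comparison with the spectral limit

Earlier evidence for the spectral limit is of two kinds. For $\lambda<1$, the eigenvalues alone cannot reliably detect the submatrix [7], and the leading eigenvector has vanishing correlation with $v$ [3, 4]. Neither fact rules out recovery from several eigenvectors. Indeed, in Theorem 2 recovery is possible at $r=(1+\epsilon)r^*$ although $\|P_rv\|\to0$.

Bloemendal, Knowles, Yau and Yin [8] observed, for sample covariance matrices, that the leading eigenvectors retain information about a subcritical spike. Noiry [9] computed the profile $b$. We know of no earlier determination of the number of eigenvectors needed. Ma and Kunisky [10] pass $\lambda=1$ in a different way, by modifying the full matrix nonlinearly before diagonalizing it.

Theorem 2 proves a precise form of the conjecture in [1]. For $\lambda<1$, no processing of all the eigenvalues and $o(K\log(n/K))$ leading eigenvectors recovers anything. For $\lambda>1$, thresholding $u_1$ achieves weak recovery. The boundary case has its own scale, and it has no computational gap.

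**Theorem 4.** *Let $\lambda=1$ and $K\ge n^{2/3+c}$ for some $c>0$. Fix $\epsilon\in(0,1)$ and let*

$$r^*=\frac{2\pi^2}3\cdot\frac{K^3\log^3(n/K)}{n^2}.$$

*For $r=\lceil(1+\epsilon)r^*\rceil$, the indices of the $K$ largest row sums of $P_r$ achieve weak recovery. For $r\le(1-\epsilon)r^*$, nothing is recoverable from $\mathcal D_r$.*

### 1.4 Computational barriers

For $\lambda<1$, Algorithm 1 uses $\Theta(n)$ eigenvectors, whereas Theorem 2 uses $o(n)$. We relate this gap to the second problem studied in [1].

In *Gaussian biclustering* one observes an $n_1\times n_2$ matrix $B=\mu'\mathbf 1_{C_1}\mathbf 1_{C_2}^\top+Z'$, where $|C_i|=K_i$ and $Z'$ has independent standard normal entries. Let $\lambda_i=\mu'^2K_i^2/n_i$. When $K_1\asymp K_2$ and $\lambda_1=\lambda_2$, the message passing threshold is $1/e$ [1, Section 4.2]. For the symmetric model, Sohn and Wein [11] prove that low-degree polynomials fail below $1/e$.

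**Theorem 5.** *Fix $\lambda\in(0,1)$. Suppose that a polynomial-time algorithm achieves weak recovery from $\mathcal D_r$ with $r=\lfloor(1-\sqrt\lambda)^4n/10\rfloor$. Then a randomized polynomial-time algorithm weakly recovers $C_2$ in a biclustering problem with $n_1\asymp n_2=n$, $K_1\asymp K_2=K$ and $\lambda_1,\lambda_2\to1/3$.*

Running times count operations on real numbers. If biclustering is hard below its message passing threshold, then efficient recovery needs linearly many eigenvectors, and (6) is optimal within a factor of $6$. We do not prove that $\alpha^*(\lambda)$ is the exact computational threshold.

## 2 Distribution of the eigenvectors

Let $U=(u_1,\dots,u_n)$ and $x=U^\top v$. Given $v$, the density of $A$ relative to $Z/\sqrt n$ is proportional to $\exp(\frac{n\theta}2v^\top Av)$. Orthogonal invariance of $Z$ then gives three facts.

- The eigenvalues $\ell$ are independent of $v$.
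- Given $(v,\ell)$, the vector $x$ has density proportional to $\exp(\frac{n\theta}2\sum_k\ell_kx_k^2)$ on the unit sphere.
- Given $(v,\ell,x)$, the law of $U$ is invariant under orthogonal maps that fix $v$. We call this *invariance*.

Take as reference the law under which $\ell$ has its true distribution and $U$ is an independent Haar matrix. Integrating out $u_{r+1},\dots,u_n$, the likelihood ratio of $\mathcal D_r$ at a candidate $v'$ is

$$L(v')=\mathcal Z^{-1}\exp\Big(\frac{n\theta}2\sum_{k\le r}\ell_k\langle u_k,v'\rangle^2+\Xi\big(1-\|P_rv'\|^2\big)\Big).\tag{7}$$

Here $\Xi(s)=\log\mathbb E\exp(\frac{n\theta s}2\sum_{k>r}\ell_k\omega_k^2)$, with $\omega$ a uniform unit vector in $\mathbb R^{n-r}$. The constant $\mathcal Z$ makes the average of $L$ over the unit sphere equal to one. The function $\Xi$ is convex, and

$$\Xi'\big(1-\|P_rv\|^2\big)=\frac{n\theta}2\,\bar\ell,\qquad \bar\ell=\mathbb E\Big[\frac{\sum_{k>r}\ell_kx_k^2}{\sum_{k>r}x_k^2}\ \Big|\ \ell,x_1,\dots,x_r\Big].\tag{8}$$

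For the rest of this section $\lambda<1$. Then $\max_k|\ell_k-E(k/n)|\to0$ in probability, by the semicircle law and the absence of outliers [4]. Choose $z>\ell_1$ so that the numbers $b_k=1/(\theta(z-\ell_k))$ sum to $n$. Then $z\to\theta+1/\theta$, and $\max_k|b_k-b(k/n)|\to0$. We condition on $\ell$ in a high-probability set on which these limits are uniform.

The next lemma uses a standard Gaussian representation of spherical integrals; see [12].

**Lemma 1.** *Let $g_k\sim\mathcal N(0,b_k)$ be independent, and let $S\subset[n]$ have size at most $(1-c)n$. The law of $(\sqrt n\,x_k)_{k\in S}$ has density at most $C$ relative to that of $(g_k)_{k\in S}$, and the two laws are mutually contiguous. Consequently,*

$$\sum_kc_kx_k^2=\frac1n\sum_kc_kb_k+o_P(1)$$

*for bounded coefficients $c_k$ depending only on $\ell$. Also, $n\|P_rv\|^2=(\beta+o_P(1))r$ if $r\to\infty$ and $r=o(n)$.*

*Proof.* The vector $\sqrt n\,x$ is distributed as $g$ conditioned on $\|g\|^2=n$. If $p_S$ denotes the density of $\sum_{k\in S}g_k^2$, the density ratio in question is

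$$p_{S^c}\Big(n-\sum_{k\in S}g_k^2\Big)\Big/p_{[n]}(n).$$

The characteristic function of $p_{S^c}$ has modulus $\prod_{k\notin S}(1+4b_k^2t^2)^{-1/4}$, and $c\le b_k\le C$. By Fourier inversion and dominated convergence, the standardized versions of $p_{S^c}$ and $p_{[n]}$ converge uniformly to the normal density.

The denominator is evaluated at its mean, so it is of order $n^{-1/2}$. The numerator is always $O(n^{-1/2})$. For each fixed $M$, it is $\Omega(n^{-1/2})$ when $|\sum_{k\in S}(g_k^2-b_k)|\le M\sqrt n$. This proves the density bound and contiguity.

The consequences follow from Chebyshev's inequality for $g$, splitting $[n]$ into two halves for the first one. ∎

Let $\alpha=r/n$ and $\mathsf J=\mathsf J(\alpha)$. Call $\Phi=\sum_k\phi_ku_ku_k^\top$ a *voting matrix* if the $\phi_k$ are functions of $(\ell,x)$, sum to zero, are constant over $k>r$, and satisfy

$$\phi_k=1+\mathsf J-1/b_\alpha(k/n)+o_P(1)\quad\text{uniformly in }k.$$

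The matrix $\Phi$ in (2) is an example.

**Lemma 2.** *Let $r\to\infty$ and let $\Phi$ be a voting matrix. Write $\Phi=\varphi\,vv^\top+N$ with $\varphi=v^\top\Phi v$.*

*(a) We have $\varphi=(1+o_P(1))\mathsf J$, and*

$$\Delta:=\min_{i\in C^*}(\Phi\xi)_i-\max_{j\notin C^*}(\Phi\xi)_j=\varphi-(1+o_P(1))\sqrt{K\mathsf J/n}\,\big(\sqrt{2\log K}+\sqrt{2\log n}\big).$$

*(b) With high probability, every nonempty $S\subset[n]$ satisfies*

$$\|N_S\|\le C\big(\sqrt{r\kappa}+\kappa\big)/n,\qquad\kappa=|S|\log(en/|S|).$$

*Proof.* (a) Let $w=Q\Phi v$, so that $\|w\|^2=\|\Phi v\|^2-\varphi^2$. Pass to a subsequence along which $\alpha$ converges. If the limit is positive, Lemma 1 gives

$$\varphi=\int(1+\mathsf J-b_\alpha^{-1})\,b+o_P(1)=\mathsf J+o_P(1),\qquad \|w\|^2=\int b_\alpha^{-2}b-1+o_P(1)=\mathsf J+o_P(1).$$

If $\alpha\to0$, then $\phi_k\to1-1/\beta$ for $k\le r$, and the zero trace gives $\phi_k\sim-\alpha(1-1/\beta)$ for $k>r$. By Lemma 1, both $\varphi$ and $\|w\|^2$ are asymptotic to $\alpha(\beta-1)^2/\beta\sim\mathsf J$.

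By invariance, $w=\|w\|\,Qg/\|Qg\|$ for a standard Gaussian vector $g$. Since $\Phi\xi=\varphi\xi+\sqrt K\,w$, the formula for $\Delta$ follows from the asymptotics of Gaussian maxima.

(b) We have $N=vw^\top+wv^\top+Q\Phi Q$. On a high-probability event determined by $(\ell,x)$,

$$\|\Phi\|\le C,\qquad\|\Phi\|_F^2\le Cr,\qquad\|w\|^2\le Cr/n,\qquad|\operatorname{tr}Q\Phi Q|\le C.$$

Fix a unit vector $y$. By invariance, in $y^\top Ny$ we may replace $Qy$ by $\|Qy\|\,Qg/\|Qg\|$, with $g$ independent of $\Phi$. Bernstein's inequality for Gaussian quadratic forms gives

$$\mathbb P\big\{|y^\top Ny|>C(\sqrt{ru}+u)/n\big\}\le Ce^{-u}\qquad(1\le u\le cn).$$

For $u>cn$ this is trivial, since $\|N\|\le C$.

For each set of size $s$, take a $1/4$-net of the unit vectors supported on it. These nets have at most $\binom ns9^s\le e^{4\kappa}$ points in total. Take $u=5\kappa$ and a union bound over these points and over $s$. ∎

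## 3 Justification of the state evolution equation

**Lemma 3.** *Fix $\lambda<1$, $\alpha\in(0,1)$ and $m,d\ge2$. For each $t\ge1$, the empirical distributions of $(h_i^t)_{i\in[n]}$ and $(h^t_i)_{i\in C^*}$ converge weakly, in probability, to $\mathcal N(0,1)$ and $\mathcal N(\mu_t,1)$, respectively.*

Since $K=o(n)$, averages over $C^*$ must be tracked separately. Consider a finite family of random vectors $z^1,\dots,z^k\in\mathbb R^n$, and random variables $Y_1,\dots,Y_k$ defined under two measures $\mathbb P_0,\mathbb P_1$. We say that the family *has limit* $(Y_1,\dots,Y_k)$ if, for every polynomial $F$,

$$\frac1n\sum_{i=1}^nF(z_i^1,\dots,z_i^k)\to\mathbb E_0F(Y),\qquad\frac1K\sum_{i\in C^*}F(z_i^1,\dots,z_i^k)\to\mathbb E_1F(Y)$$

in probability. Limits pass through entrywise polynomials, and through linear combinations whose coefficients converge in probability. By Chebyshev's inequality, adjoining an independent standard Gaussian vector adjoins an independent standard normal limit. The vector $\xi$ has limit $\Sigma$, where $\Sigma=0$ under $\mathbb P_0$ and $\Sigma=1$ under $\mathbb P_1$.

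*Proof of Lemma 3.* Choose functions $\psi_0,\dots,\psi_{m-1}$ on $[m]$ that are orthonormal for the weights $\alpha_l$, with $\psi_0=1$ and $\psi_1(l)=(\beta_l-1)/\chi$. Put $\Psi_j=\sum_l\psi_j(l)\Pi_l$, so that $\Psi_0=I$ and $\Psi_1=\Psi$. Orthonormality and Lemma 1 give

$$\tfrac1n\operatorname{tr}\Psi_i\Psi_j\to\mathbf 1_{\{i=j\}}\quad(i,j\ge0),\qquad v^\top\Psi_jv\to\chi\mathbf 1_{\{j=1\}}\quad(j\ge1).\tag{9}$$

Define recursively

$$V_t=\operatorname{span}\{\Psi_jp^s:\ s<t,\ 0\le j<m\},$$

where $p^t$ is the projection of $f_t(h^t)$ onto $V_t^\perp$, rescaled to norm $\sqrt n$. Thus $p^0=\mathbf 1$. The space $V_t$ is also spanned by the vectors $\Pi_lp^s$ with $s<t$. Hence every $\Pi_l$ preserves both $V_t$ and $V_t^\perp$.

Let $\mathcal H_t$ be the $\sigma$-field generated by $v$ and these vectors. It determines $h^t$ and $p^t$. Given $\mathcal H_t$, the law of $(\Pi_l)$ is invariant under orthogonal maps that fix $v$ and $V_t$ pointwise. This follows by induction: restrict to maps that also fix $p^t$, and note that conditioning on the vectors $\Pi_lp^t$ leaves invariance under their stabilizer.

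We prove the following two statements by induction on $t$.

**(i)** The vectors $\xi$, $p^s$ and $\Psi_jp^s$, for $s<t$ and $j\ge1$, jointly have limits

$$\Sigma,\qquad X_s,\qquad Z_{sj}+\mathbf 1_{\{j=1\}}\chi\,\mathbb E_1[X_s]\,\Sigma.$$

The $Z_{sj}$ are independent standard normal variables under both measures. Each $X_s$ is a polynomial in $\Sigma$ and $(Z_{s'1})_{s'<s}$. Under $\mathbb P_0$, the variables $X_s$ and $Z_{sj}$ are orthonormal.

**(ii)** If $t\ge1$, then $h^t$ has limit $\mu_t\Sigma+\sum_{s<t}c_sZ_{s1}$, jointly with the above, where $\sum_sc_s^2=1$ and $c_{t-1}>0$.

*Step 1: the limit of $p^t$.* For $t=0$ take $X_0=F_0=a_0=1$. For $t\ge1$, let $F_t$ be the limit of $f_t(h^t)$. Under $\mathbb P_0$ it is orthogonal to every $Z_{sj}$, because $f_t$ has no linear Hermite term. It has degree $d\ge2$ in $Z_{t-1,1}$, on which $X_0,\dots,X_{t-1}$ do not depend.

Put $a_s=\mathbb E_0F_tX_s$ for $s<t$. Since $\mathbb E_0F_t^2=1$ and $F_t$ is not in the span of the $X_s$, the number $a_t=(1-\sum_{s<t}a_s^2)^{1/2}$ is positive. Therefore $p^t$ has limit

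$$X_t=\Big(F_t-\sum_{s<t}a_sX_s\Big)\Big/a_t.$$

*Step 2: the limit of $\Psi_jp^t$.* By (i), the spanning vectors of $V_t$ have Gram matrix $n(I+o_P(1))$, and their inner products with $\xi$ are $O_P(K)$. So the projection of $\xi$ onto $V_t$ is a combination of them with coefficients $O_P(K/n)$. Let $v_t$ be the normalized projection of $v$ onto $V_t^\perp$. Then $\|v_t-v\|\to0$, and $\sqrt K\,v_t$ has limit $\Sigma$.

Write $p^t=\gamma v_t+p'$ with $p'\perp v_t$. Then $\gamma/\sqrt K\to\mathbb E_1X_t$ and $\|p'\|^2/n\to1$. By conditional invariance, we may compute inner products as if $p'$ were uniform on its sphere in $(V_t+\mathbb Rv)^\perp$ and independent of $(\Pi_l)$. Thus $v_t^\top\Psi_jp'=O_P(1)$, and (9) gives

$$\frac{v_t^\top\Psi_jp^t}{\sqrt K}\to\mathbf 1_{\{j=1\}}\chi\,\mathbb E_1X_t\quad(j\ge1),\qquad\frac{\langle\Psi_ip^t,\Psi_jp^t\rangle}n\to\mathbf 1_{\{i=j\}}\quad(i,j\ge0).$$

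Since $\Psi_jp^t\perp V_t$, it follows for $j\ge1$ that

$$\Psi_jp^t=\big(\mathbf 1_{\{j=1\}}\chi\,\mathbb E_1X_t+o_P(1)\big)\sqrt K\,v_t+o_P(1)\,p'+w_j .$$

Here the $w_j$ are orthogonal to $V_t$, $v_t$ and $p'$, and have Gram matrix $n(I+o_P(1))$. Their conditional law is rotationally invariant in this orthogonal complement.

Let $R$ be the projection onto that complement. We can therefore write $w_j=\sum_i(\mathbf 1_{\{i=j\}}+o_P(1))Rg_i$, with standard Gaussian vectors $g_i$ independent of each other and of $\mathcal H_t$. The difference $g_i-Rg_i$ is a combination of $p'$, $\sqrt K\,v_t$ and the spanning vectors of $V_t$, with coefficients $O_P(K^{-1/2})$. This proves (i) for $t+1$.

*Step 3: the limit of $h^{t+1}$.* By Step 1, $f_t(h^t)=\sum_{s\le t}a_sp^s+e$, where $e\in V_{t+1}$ and $\|e\|=o_P(\sqrt n)$. The vector $\Psi e$ has the same two properties, so its coefficients on the spanning vectors of $V_{t+1}$ tend to zero. Hence $h^{t+1}$ has limit

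$$\chi\,\mathbb E_1[F_t]\,\Sigma+\sum_{s\le t}a_sZ_{s1}.$$

Finally, $\mathbb E\,\mathrm{He}_k(\mu_t+Z_{01})=\mu_t^k$, so $\chi\,\mathbb E_1F_t=\mu_{t+1}$ by (3). This proves (ii) for $t+1$.

The lemma follows from (ii), since normal laws are determined by their moments. ∎

## 4 Proofs of algorithm correctness

We first analyze the voting map $T$ from step 4 of Algorithm 1. The bounds hold for all input sets at once, so the input may depend on the data.

**Lemma 4.** *Let $\lambda<1$. With high probability, the following hold for all sets $S$ of size $K$.*

*(a) If $r\asymp n$ and $|S\cap C^*|\ge K/2$, then $|T(S)\setminus C^*|=o(K)$, uniformly in $S$.*

*(b) Under (5), there is a constant $\eta>0$ such that $k=|S\setminus C^*|\le\eta K$ implies $|T(S)\setminus C^*|\le k/2$.*

*Proof.* (a) Let $e=\mathbf 1_{T(S)}-\xi$ and $j=|T(S)\setminus C^*|$. By the definition of $T$, and Lemma 2(b) for sets of size at most $3K$,

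$$0\le e^\top\Phi\mathbf 1_S\le-\varphi j/2+o(1)\sqrt{jK}.$$

Since $\varphi$ is bounded away from zero, $j=o(K)$.

(b) By (5) and Lemma 2(a), $\Delta\ge c\mathsf J$ and $r\ge cK\log n$. The case $k=0$ follows from $\Delta>0$.

Let $k\ge1$, and suppose that $T(S)\setminus C^*$ has at least $j=\lceil k/2\rceil$ elements. Let $e$ equal $+1$ on $j$ of them, $-1$ on $j$ elements of $C^*\setminus T(S)$, and $0$ elsewhere. Then

$$0\le e^\top\Phi\mathbf 1_S=e^\top\Phi\xi+\frac{\varphi jk}K+e^\top N(\mathbf 1_S-\xi)\le j\Big(-\Delta+\varphi\eta+3\max_{|S'|\le4k}\|N_{S'}\|\Big).$$

By Lemma 2(b), the maximum is at most $C\sqrt\eta\,\mathsf J$. For small $\eta$ the right side is negative, a contradiction. ∎

*Proof of Theorem 1.* As $m\to\infty$, $\chi^2\to\mathsf X(\alpha)$. By (4), we can choose $m$ so that $\lambda'=\chi^2/(1+\chi^2)>1/e$. By [1, Lemma 7], there is $d\ge2$ with $\lambda'G_d(a)>a$ for all $a\ge0$. This inequality is equivalent to $\chi^2(G_d(a)-a)>a$. So the sequence in (3) is increasing and has no finite limit.

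Given $\epsilon>0$, Lemma 3 now supplies $t^*$ such that, with high probability,

$$|\tilde C|\le\epsilon n,\qquad|C^*\setminus\tilde C|\le\epsilon K.$$

By Lemma 2, $\Phi_{\tilde C}$ is within $C\sqrt{\epsilon\log(e/\epsilon)}$ of $\varphi\,(vv^\top)_{\tilde C}$ in spectral norm.

Take $\epsilon$ small. Then the ratio of the second singular value of $\Phi_{\tilde C}$ to the first is at most $1/50$. By the Davis–Kahan theorem, its leading eigenvector, extended by zeros, is within $1/20$ of $\pm v$. With high probability, the random start has inner product at least $1/n$ in absolute value with this eigenvector. So step 3 produces a unit vector within $1/10$ of $\pm v$.

Pair the elements of $C^*\setminus\hat C$ with those of $\hat C\setminus C^*$. Each pair contributes at least $1/(2K)$ to the squared distance, so $|\hat C\setminus C^*|\le K/50$.

By Lemma 4(a), the error is $o(K)$ after the first vote and stays so. Under (5), Lemma 4(b) halves it at each later vote until it is zero. The algorithm uses $O(\log n)$ matrix–vector products, each of cost $O(nr)$. ∎

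**Remark 2.** Alternating a trace-free matrix with a function that has no linear Hermite term is the principle of orthogonal approximate message passing [13]. Conditioning on a Haar matrix is the standard way to analyze it [14]. Dudeja, Liu and Ma [15] derived the optimal iteration of this kind for fully observed spiked matrices with a fixed prior. Their state evolution concerns averages over $[n]$, which do not see a support of size $o(n)$; Lemma 3 supplies the averages over $C^*$.

The voting step is a truncated power iteration in the sense of [16]. It replaces the withholding method of [1], which is unavailable because each eigenvector depends on the whole matrix.

## 5 Proofs of the information theoretic limits

One counting argument gives both directions of Theorem 2, and also the converse in Theorem 4. Its converse part uses the planting trick, as in [17].

**Lemma 5.** *Let $\beta_n\ge1$ satisfy $\beta_nr\asymp H$, and put $\mathcal I=\frac r2(\beta_n-1-\log\beta_n)$. Suppose that*

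$$n\|P_rv\|^2=\beta_nr+o_P(H),\qquad\log L(v)\le\mathcal I+o_P(H).\tag{10}$$

*If $\liminf\mathcal I/H>1$, the set $S$ of size $K$ that maximizes $\|P_r\mathbf 1_S\|$ achieves weak recovery. If $\limsup\mathcal I/H<1$, nothing is recoverable.*

*Proof.* For a set $S$ of size $K$, write $v_S=\mathbf 1_S/\sqrt K$. Call $S$ *heavy* if $n\|P_rv_S\|^2\ge\beta_nr-\epsilon_nH$. Here $\epsilon_n\to0$ slowly enough that, with high probability, $C^*$ is heavy and $\log L(v)\le\mathcal I+\epsilon_nH$.

Let $\mathcal N_t$ be the number of heavy sets with $|S\cap C^*|=tK$. We claim that, with high probability and uniformly in $t$,

$$\mathcal N_t\le\exp\big((1-t)(H-\mathcal I)+o(H)\big).\tag{11}$$

*Proof of (11).* Let $U_r=(u_1,\dots,u_r)$ and $y=\sqrt n\,U_r^\top v$. By invariance,

$$QU_r=QY(Y^\top QY)^{-1/2}(I-yy^\top/n)^{1/2}$$

for an $n\times r$ standard Gaussian matrix $Y$ independent of $y$. Since $r$ and $\|y\|^2$ are $O_P(H)=o(n)$, this gives

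$$\sqrt n\,U_r^\top v_S=ty+MY^\top(v_S-tv),$$

where $M$ does not depend on $S$ and $\|M-I\|=o_P(1)$. So every heavy set satisfies

$$\|ty+Y^\top(v_S-tv)\|^2\ge\beta_nr-o(H).\tag{12}$$

Put $\tau=1-t$, and condition on $y$ and on the submatrix $Y_*$ of rows indexed by $C^*$. The vector in (12) is then $a+\sqrt\tau\,g$, where $g$ is standard Gaussian and

$$a=ty+Y^\top\big(\mathbf 1_{S\cap C^*}/\sqrt K-tv\big).$$

The vector in parentheses is supported on $C^*$ and has squared norm $t\tau$. Since $K=o(H)$, with high probability $\|Y_*\|^2\le r+o(H)$ and $\|Y_*y\|=o(H)$. Hence, for all $S$ at once,

$$\|a\|^2\le t(t\beta_n+\tau)r+t\cdot o(H).$$

Apply a Chernoff bound with the identity

$$\mathbb E\exp\Big(\frac s2\|a+\sqrt\tau\,g\|^2\Big)=(1-s\tau)^{-r/2}\exp\Big(\frac{s\|a\|^2}{2(1-s\tau)}\Big)$$

and $s=1-1/\beta_n$. Then $1-s\tau=t+\tau/\beta_n\ge t$, and (12) has conditional probability at most

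$$\exp\Big(-\frac r2\big[\tau(\beta_n-1)+\log(t+\tau/\beta_n)\big]+o(H)\Big)\le e^{-\tau\mathcal I+o(H)}.$$

The last step uses concavity of the logarithm. There are at most $2^K\binom n{\tau K}\le e^{\tau H+O(K)}$ sets with overlap $tK$. Markov's inequality and a union bound over the $K+1$ values of $t$ give (11).

*Sufficiency.* If $\liminf\mathcal I/H>1$, then for each $\eta>0$, (11) excludes heavy sets with $t\le1-\eta$. The maximizer is heavy because $C^*$ is.

*Converse.* Let $S$ be drawn from the posterior of $C^*$ given $\mathcal D_r$. The pair $(S,\mathcal D_r)$ has the same law as $(C^*,\mathcal D_r)$. So with high probability $S$ is heavy and $L(v_S)\le e^{\mathcal I+\epsilon_nH}$.

The posterior weight of $S$ is $L(v_S)/(\binom nK\bar L)$, where $\bar L$ is the average of $L(v_{S'})$ over all sets $S'$ of size $K$. Since $\bar L$ is the likelihood ratio of $\mathcal D_r$, we have $\mathbb P\{\bar L\le\delta\}\le\delta$ for every $\delta$. Also $\binom nK\ge e^H$.

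By (11), the sets with the two properties above and overlap $tK$ therefore have total posterior weight at most

$$\exp\big((1-t)(H-\mathcal I)+\mathcal I-H+o(H)\big)=\exp\big(-t(H-\mathcal I)+o(H)\big).$$

If $\limsup\mathcal I/H<1$, it follows that $\mathbb E\|\mathbb E[\xi\mid\mathcal D_r]\|^2=\mathbb E|S\cap C^*|=o(K)$. By Cauchy–Schwarz, $\mathbb E|\hat C\cap C^*|=o(K)$ whenever $|\hat C|=O(K)$. ∎

*Proof of Theorem 2.* Eigenvectors can always be discarded, so we may assume $r\sim(1\pm\epsilon)r^*$. We check (10) with $\beta_n=\beta$. The first part is in Lemma 1.

For the second part, $L(v)=p(y)/p_0(y)$, where $p$ and $p_0$ are the densities of $y=\sqrt n\,U_r^\top v$ given $\ell$ under the true and reference laws. On the event $\|y\|^2=(\beta+o(1))r$, Lemma 1 gives

$$p(y)\le(2\pi\beta)^{-r/2}e^{-r/2+o(r)},$$

while

$$p_0(y)=\frac{\Gamma(n/2)}{\Gamma((n-r)/2)(\pi n)^{r/2}}\Big(1-\frac{\|y\|^2}n\Big)^{(n-r-2)/2}=(2\pi)^{-r/2}e^{-\beta r/2+o(r)}.$$

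Thus $\log L(v)\le\mathcal I+o(r)$. Since $\mathcal I/H=r/r^*$, Lemma 5 applies. ∎

*Proof of Theorem 3.* (Sufficiency) We have $(\beta-1)^2/\beta\le2(\beta-1-\log\beta)$ and $K=\Omega(\sqrt n)$. So (5) implies $r\ge2r^*$ for large $n$. Theorem 2 gives a set of size $K$ with $o(K)$ errors, and repeated use of Lemma 4(b) removes them.

(Converse) Suppose the ratio in (5) is at most $1-\epsilon$. Increase $r$ to the largest value for which this remains true. Since $\mathsf J(\alpha)\asymp\alpha$, we then have $r\ge c\min\{n,K\log n\}$.

Let $\bar A=\sum_{k\le r}\ell_ku_ku_k^\top+\bar\ell(I-P_r)$, and let $\Phi$ be the trace-free part of $\theta\bar A$. By (7), (8) and the convexity of $\Xi$, every unit vector $v'$ satisfies

$$\log L(v')-\log L(v)\ge\frac n2\big(v'^\top\Phi v'-v^\top\Phi v\big).\tag{13}$$

We check that $\Phi$ is a voting matrix. First, $1+\lambda-\theta\ell_k=1/b(k/n)+o_P(1)$. Next, if $\alpha=r/n$ stays away from $1$, Lemma 1 and bounded convergence give

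$$1+\lambda-\theta\bar\ell=\frac{1-\alpha}{\int_\alpha^1b}+o_P(1)=\frac1{b_\alpha(1)}+o_P(1).$$

If $\alpha\to1$ and $r<n$, the same conclusion holds because $\bar\ell\to-2$. If $r=n$, the term containing $\bar\ell$ is absent.

Lemma 2(a) now gives $\Delta\le-c\mathsf J$. Let $i\in C^*$ and $j\notin C^*$ attain the extremes in $\Delta$, and let $S=(C^*\setminus\{i\})\cup\{j\}$. By Lemma 2(b),

$$\mathbf 1_S^\top\Phi\mathbf 1_S-\xi^\top\Phi\xi\ge-2\Delta-2\|N_{\{i,j\}}\|\ge2c\mathsf J-o(\mathsf J)>0.$$

By (13), with high probability $C^*$ does not maximize the likelihood. Under the uniform prior, maximum likelihood has the largest probability of exact recovery. ∎

## 6 Reduction from the Gaussian biclustering problem

We build a simulated $\mathcal D_r$ from a biclustering instance. The first step is the random rotation of Brennan, Bresler and Huleihel [18]. The simulated law need not be close to the true one in total variation. We show that it is contiguous to the true law, which is enough.

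*Proof of Theorem 5.* Take

$$\mu'^2=\frac n{3K^2},\qquad K_1=\Big\lceil\frac K{3\beta}\Big\rceil,\qquad n_1=\Big\lceil\frac n{9\beta^2}\Big\rceil,$$

and identify $C_2$ with $C^*$. Then $\lambda_1,\lambda_2\to1/3$, $r\le0.9n_1$, and $\gamma:=\mu'^2KK_1/n_1\to\beta$.

*The simulation.* Sample $\ell$ from its true law, which does not depend on $v$, and compute the numbers $b_k$ of Section 2. For $k\le r$, put $d_k=n-k+1$ and $R_k=\frac1n\sum_{j\ge k}b_j$, and define $\gamma_k$ by

$$b_k=nR_k(1+\gamma_kR_k)/d_k.$$

Since the $b_k$ decrease, $\gamma_k\ge0$. With high probability $R_k\ge1-(1+o(1))/(10\beta)$, and so $\gamma_k\le b_k/R_k^2-1\le\beta-\frac12<\gamma$.

Let $O$ be an $n_1\times n_1$ Haar matrix, and let $z_1,\dots,z_r$ be the first $r$ rows of $OB$. With fresh standard Gaussian vectors $g_k$, form

$$z_k'=\sqrt{\gamma_k/\gamma}\;z_k+\sqrt{1-\gamma_k/\gamma}\;g_k.$$

Apply Gram–Schmidt to $z'_1,\dots,z_r'$ to get $\tilde u_1,\dots,\tilde u_r$. Run the assumed algorithm on $(\ell;\tilde u_1,\dots,\tilde u_r)$.

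*Contiguity.* We have $z_k=\sqrt\gamma\,\zeta_kv+g_k'$. Here the $g'_k$ are independent standard Gaussian vectors, and $\zeta$ is independent of them and uniform on the sphere of radius $\sqrt{n_1}$ in $\mathbb R^{n_1}$. By the proof of Lemma 1 with unit variances, $(\zeta_k)_{k\le r}$ has bounded density relative to a standard Gaussian vector. We may therefore assume that the $z_k'\sim\mathcal N(0,I+\gamma_kvv^\top)$ are independent.

The simulated and true frames are both invariant under orthogonal maps fixing $v$. So their laws are determined by the laws of their inner products with $v$. Put $y_k=\sqrt n\langle\tilde u_k,v\rangle$. By Lemma 1, it suffices to show that the law of $(y_k)_{k\le r}$ is contiguous to $\bigotimes_k\mathcal N(0,b_k)$.

Let $\tilde R_k=1-\frac1n\sum_{j<k}y_j^2$, $a=1+\gamma_k\tilde R_k$ and $d=d_k$. Given the past, $y_k=(n\tilde R_k)^{1/2}\omega$, where $\omega$ is the first coordinate of a normalized $\mathcal N(0,\operatorname{diag}(a,1,\dots,1))$ vector in $\mathbb R^d$. Its density on $[-1,1]$ is

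$$\frac{\Gamma(d/2)}{\sqrt{\pi a}\,\Gamma((d-1)/2)}\cdot\frac{(1-\omega^2)^{(d-3)/2}}{(1-(1-1/a)\omega^2)^{d/2}}\ \le\ e^{C\omega^2}\sqrt{\frac d{2\pi a}}\,e^{-d\omega^2/(2a)}.\tag{14}$$

The inequality uses $(1-\omega^2)/(1-(1-1/a)\omega^2)\le e^{-\omega^2/a}$.

Moreover, $\mathbb E\omega^2=\frac ad(1+O(1/n))$ and $\mathbb E\omega^4=O(n^{-2})$. Put $\delta_k=\tilde R_k-R_k$. Then the conditional mean of $y_k^2$ is $b_k+O(|\delta_k|+1/n)$, and its conditional second moment is $O(1)$. Since $\delta_1=0$ and $\delta_{k+1}=\delta_k-(y_k^2-b_k)/n$,

$$\mathbb E\delta_{k+1}^2\le(1+C/n)\,\mathbb E\delta_k^2+C/n^2,\qquad\text{and so}\qquad\mathbb E\delta_k^2\le C/n.$$

The sequence $\tilde R_k$ is decreasing, so with high probability it stays above $1/2$. Modify the process to draw $y_k$ from $\mathcal N(0,b_k)$ once $\tilde R_k<1/2$. This changes its law by $o(1)$ in total variation.

While $\tilde R_k\ge1/2$, (14) and the moment estimate bound the conditional Kullback–Leibler divergence of $y_k$ from $\mathcal N(0,b_k)$ by $C(\delta_k^2+1/n)$. By the chain rule, the total divergence is $O(1)$, which implies contiguity.

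All these bounds are uniform over the high-probability set of $\ell$. Hence the algorithm's failure probability also tends to zero on the simulated data. ∎

## Appendix A. Proof of Theorem 4

Here $\theta=1$. We may assume $r\sim(1\pm\epsilon)r^*$, so that $n^c\le r=o(H)$. Let $\alpha=r/n$ and $q=\|P_rv\|^2$. We first show that

$$q=(1+o_P(1))\,\bar q,\qquad\bar q=(12\alpha/\pi^2)^{1/3}.\tag{15}$$

Let $g(z)=v^\top(Z/\sqrt n-z)^{-1}v$, and let $m(z)=(-z+\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law. We use three published results. For each small $\epsilon'>0$, the following hold with high probability.

- *Local law* [19]. For deterministic $z$ with $|\operatorname{Re}z|\le3$ and $n^{-1+\epsilon'}\le\eta=\operatorname{Im}z\le1$,
$$|g(z)-m(z)|\le n^{\epsilon'}\Big(\sqrt{\frac{\operatorname{Im}m(z)}{n\eta}}+\frac1{n\eta}\Big).$$
- *Rigidity* [20]. For every $k$, the $k$-th largest eigenvalue of $Z/\sqrt n$ is within $n^{-2/3+\epsilon'}$ of $E(k/n)$.
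- *The critical edge* [21]. The variable $n^{2/3}(\ell_1-2)$ is tight, so $|\ell_1-2|\le n^{-2/3+\epsilon'}$.

Put $\delta=\alpha^{2/3}$, and consider the measure that places mass $x_k^2/\sqrt\delta$ at $(\ell_k-2)/\delta$ for each $k$. By the Sherman–Morrison formula, its Stieltjes transform at $\zeta$ is $\sqrt\delta\,g(z)/(1+g(z))$, where $z=2+\delta\zeta$.

Fix $\zeta$ in the upper half-plane. Then $1+m(z)\sim\sqrt{\delta\zeta}$, and the local law gives $|g(z)-m(z)|=O(n^{\epsilon'}\sqrt{\delta/r})=o(\sqrt\delta)$. So the transform converges in probability to $-1/\sqrt\zeta$. Hence the measure converges vaguely, in probability, to the density $1/(\pi\sqrt{|s|})$ on $s<0$.

By interlacing and rigidity, $(\ell_r-2)/\delta\to-(3\pi/2)^{2/3}$. Also $(\ell_1-2)/\delta\to0$. Integrating the limiting density gives $q/\sqrt\delta\to\frac2\pi(3\pi/2)^{1/3}$, which is (15). Note that

$$\frac{n\bar q}{2H}=(r/r^*)^{1/3}.\tag{16}$$

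*Converse.* We apply Lemma 5 with $\beta_n=\bar q/\alpha\to\infty$, for which $\mathcal I\sim n\bar q/2$. The first part of (10) is (15).

For the second part, a uniform unit vector $v'$ has $\|P_rv'\|^2\le2\alpha$ with probability at least $1/2$. Since $|\ell_k|\le3$ for all $k$ with high probability, (7) gives $\log\mathcal Z\ge\Xi(1)-Cr$. By convexity and (8), $\Xi(1)\ge\Xi(1-q)+nq\bar\ell/2$. Therefore

$$\log L(v)\le\frac{nq}2(\ell_1-\bar\ell)+Cr.$$

Since $\sum_k\ell_kx_k^2=v^\top Av\to1$ and $q\to0$, bounded convergence gives $\bar\ell\to1$. Also $\ell_1\to2$ and $r=o(H)$. This proves (10). By (16), nothing is recoverable for $r\sim(1-\epsilon)r^*$.

*Sufficiency.* The vector of row sums is

$$P_r\mathbf 1=\sqrt K\,P_rv+P_r(\mathbf 1-\xi).$$

By invariance, the second term has squared norm $O_P(r)$. This is $o_P(Kq)$, because $r/(K\bar q)\asymp(K/n)\log^2(n/K)\to0$. Hence $\|P_r\mathbf 1\|^2\sim Kq$. By Cauchy–Schwarz, the average of $P_r\mathbf 1$ is $(1+o_P(1))q$ over $C^*$ and $o_P(q)$ over the complement.

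By invariance again, the component of $P_r\mathbf 1$ orthogonal to $\xi$ and $\mathbf 1$ has a uniformly random direction. Its entries thus have Gaussian tails with variance at most $(1+o(1))K\bar q/n$.

By (16), $n\bar q/K\ge(2+c)\log(n/K)$. So for a small enough constant $\eta>0$, the threshold $(1-\eta)\bar q$ is exceeded by all but $o_P(K)$ entries in $C^*$ and by $o_P(K)$ entries outside it. The $K$ largest entries therefore achieve weak recovery. ∎
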